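\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Be steeper than your benchmark: the minimax regret against Lipschitz and H\"older predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How closely can a learner with $n$ examples approach the risk of the best 1-Lipschitz function on $[0,1]^d$, when no model is assumed for the data? For $d\geq3$ the known methods guarantee an excess risk of order $n^{-1/d}$, and the known lower bounds are polynomially smaller. We show that the minimax rate is $n^{-2/(2d-1)}$, both for the square loss and for the binary cross-entropy. For the H\"older ball of smoothness $s<d/2$, it is $n^{-2s/(2s+d)}$ when $d\leq3s$ and $n^{-2s/(2d-s)}$ otherwise. First, we reach these rates by adding up weak classifiers, one per scale, each multiplied by its own temperature. Then, we prove matching lower bounds. They also give the trade-off between the regret and the Lipschitz constant of the predictor, and show that unlabeled data improve the rate when $d>3s$. Finally, we show that metric entropy alone does not determine the regret.
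\end{abstract}

\section{Introduction}

In agnostic learning, a class $\F$ serves as a benchmark and is not assumed to contain the truth. The \emph{regret} of a predictor is its risk minus the smallest risk in $\F$. The standard nonparametric benchmark is the H\"older ball of smoothness $s$ on $[0,1]^d$, which for $s=1$ consists of 1-Lipschitz functions. Its $\eps$-entropy has order $\eps^{-p}$, where $p=d/s$. When the truth belongs to $\F$, the minimax rate is $n^{-2/(p+2)}$~\cite{stone}.

Rakhlin, Sridharan and Tsybakov~\cite{rst} studied what remains of this rate under misspecification, for the square loss and any class of entropy $\eps^{-p}$. Nothing is lost when $p<2$. When $p>2$ they obtained the upper bound $n^{-1/p}$ and, for a particular class, the lower bound $n^{-1/(p-1)}$. To our knowledge the minimax regret of H\"older balls has remained unknown throughout this range, which includes Lipschitz functions in every dimension $d\geq3$. The natural guess is $n^{-1/p}$, since this rate is optimal in online learning~\cite{rs} and for predictors that stay in $\F$.

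We show that the guess is wrong, using an idea of B\'ethune et al.~\cite{bethune}. In their study of robust 1-Lipschitz networks, they stress that the temperature $\tau$ of the loss and the Lipschitz constant are the same parameter, and that its default value $\tau=1$ can be a poor one. They also observe that for small logits the cross-entropy becomes the linear Wasserstein loss, whose optimizers can be weak classifiers. We apply these observations one scale at a time. The fine details of a function in $\F$ have a tiny amplitude, so the loss is almost linear in them. Under a linear loss, a weak classifier that collects a fraction $1/\tau$ of the best gain collects all of it once multiplied by $\tau$. A steeper predictor can therefore compete with details of the benchmark that it has too few examples to estimate.

Write $V(n,N,\tau)$ for the minimax regret against $\F$ when the learner sees $N$ inputs, of which $n$ are labeled, and must output a function in $\tau\F$ (Definition~\ref{def:regret}). The usual minimax regret is $V(n,n,\infty)$.

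\begin{theorem}{\normalfont\textbf{Minimax regret of H\"older balls.}}\label{thm:main}
Let $p=d/s>2$, $2\leq n\leq N\leq\infty$ and $1\leq\tau\leq\infty$. For the square loss and for the binary cross-entropy, if $p\neq4$,
\begin{equation}\label{eq:main}
V(n,N,\tau)\asymp n^{-\frac{2}{p+2}}+n^{-\frac{1}{p-1}}+(nN)^{-\frac{1}{2p-1}}+(n\tau)^{-\frac1p}.
\end{equation}
If $p=4$, the lower bound holds as stated, and the upper bound holds with the additional term $n^{-1/3}(\log n)^{4/3}$. In particular, for every $p>2$,
\[
V(n,n,\infty)\asymp
\begin{cases}
n^{-2s/(2s+d)}&\text{if }d\leq3s,\\
n^{-2s/(2d-s)}&\text{if }d\geq3s.
\end{cases}
\]
\end{theorem}

\textbf{First, in Section~\ref{sec:upper}} we build the predictor. It corrects a coarse fit with local majority votes at finer and finer scales.

\textbf{Then, in Section~\ref{sec:lower}} we show that each term of~\eqref{eq:main} is necessary. The third one comes from a construction that hides informative examples among noisy decoys.

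\textbf{Finally, in Section~\ref{sec:consequences}} we draw the consequences for the choice of $\tau$ and for unlabeled data. We also show that the bound $n^{-1/p}$ of~\cite{rst} is sharp for another class of entropy $\eps^{-p}$.

\section{Notations and setting}

Write $s=r+\alpha$, with $r\geq0$ an integer and $0<\alpha\leq1$. For $f:[0,1]^d\to\mathbb{R}$, let
\[
\|f\|_{C^s}=\max\Big\{\max_{|\beta|\leq r}\|\partial^\beta f\|_\infty,\ \max_{|\beta|=r}\sup_{x\neq x'}\frac{|\partial^\beta f(x)-\partial^\beta f(x')|}{|x-x'|^\alpha}\Big\},
\qquad \F=\{f:\|f\|_{C^s}\leq1\}.
\]
The pair $(X,Y)$ follows an arbitrary law $P$ on $[0,1]^d\times[-1,1]$, and $\|\cdot\|$ is the norm of $L^2(P_X)$. For a random variable $Z$ defined jointly with $X$, we write $\langle Z,f\rangle$ for the mean of $Zf(X)$ over a fresh example, with $f$ held fixed. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and $s$. We assume $p=d/s>2$ throughout.

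\paragraph{Losses:} Up to a term that does not depend on the prediction $u$, the square loss $(y-u)^2/4$ and the Binary Cross-Entropy (BCE) $\log(1+e^{-yu})$, $y=\pm1$, both have the form $A(u)-yu/2$. Here $A(u)=u^2/4$ and $A(u)=\log\cosh(u/2)$ respectively. We define the risk as
\[
R(f)=\E_P\big[A(f(X))-Yf(X)/2\big],
\]
so that $R(0)=0$. Its linear part is half the Wasserstein loss of~\cite{bethune}. Both functions $A$ are smooth and satisfy
\begin{equation}\label{eq:loss}
0<A''\leq\tfrac12,\qquad 0\leq A(u)\leq u^2/4,\qquad A(u)-\mu u/2\geq-\mu^2\quad\text{for }|\mu|\leq1.
\end{equation}
For BCE, the last inequality is the bound $\mathrm{KL}\leq\chi^2$ between a sign of mean $\mu$ and a fair sign.

\begin{definition}[Minimax regret]\label{def:regret}
A learner receives $n$ independent examples from $P$ and $N-n$ further independent inputs from $P_X$. It may be randomized, and it outputs $\hat f\in\tau\F$. We set
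\[
V(n,N,\tau)=\inf_{\hat f}\sup_P\Big(\E R(\hat f)-\min_{f\in\F}R(f)\Big).
\]
By convention, $N=\infty$ means that $P_X$ is known, and $\tau=\infty$ allows any measurable output.
\end{definition}

Following~\cite{bethune}, we call $\tau$ the temperature. The benchmark always has temperature $1$. To separate the scales, we put $M_j=2^{jd}$ and $\eps_j=2^{-js}=M_j^{-1/p}$, and use the following consequence of classical spline theory.

\begin{property}[Multiscale decomposition]\label{prop:splines}
For each $j\geq0$ there is a family $(B_{j,k})_k$ of nonnegative functions that sum to $1$, of cardinality $\asymp M_j$, and a continuous linear map $Q_j$ into their span, such that:
\begin{enumerate}
\item[(a)] $\|\sum_kc_kB_{j,k}\|_{C^s}\lesssim\eps_j^{-1}\max_k|c_k|$;
\item[(b)] $\|f-Q_jf\|_\infty\lesssim\eps_j$ and $\|Q_jf\|_{C^s}\lesssim1$ for $f\in\F$;
\item[(c)] for $f\in\F$ and $j\geq1$, the detail $D_jf=Q_jf-Q_{j-1}f$ equals $\sum_k\theta_kB_{j,k}$ with $|\theta_k|\leq C_1\eps_j$.
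\end{enumerate}
\end{property}

All proofs are given in the appendices.

\section{Rescaled weak classifiers beat the rate $n^{-1/p}$}\label{sec:upper}

\subsection{Competing with a single scale}

Let $B_1,\dots,B_M$ be nonnegative functions that sum to $1$, which we think of as $M$ soft cells. Let $Z$ be a residual with $|Z|\leq b$. Among the functions $\sum_k\theta_kB_k$ with $|\theta_k|\leq1$, the best correlation with $Z$ is $\sum_k|\langle Z,B_k\rangle|$. We want to match it, even when $M$ is much larger than $n$.

\begin{definition}[Rescaled majority vote]\label{def:vote}
Let $t>0$ and $K=\min\{\max\{M,n\},N\}$. Take $n$ copies of $(X,Z)$ and $K$ further copies of $X$, all independent. Using independent random choices, send each input $X$ to cell $k$ with probability $B_k(X)$, and replace each $Z$ by a random sign of mean $Z/b$.

Let $S_k\in\{-1,0,1\}$ be the sign of the sum of the signs in cell $k$, with $S_k=0$ for a tie or an empty cell. Let $U_k$ be the number of the $K$ further inputs sent to cell $k$. The vote at temperature $t$ is
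\[
h=C_*\sum_{k=1}^MW_kS_kB_k,\qquad W_k=1+\frac{tn}{K}+\frac{t}{1+U_k},
\]
where $C_*$ is the absolute constant of Lemma~\ref{lem:majority}.
\end{definition}

When $K=n$, all the weights $W_k$ have order $1+t$. When more unlabeled inputs are available, they reduce the weight of the cells that are visited often.

\begin{proposition}{\normalfont\textbf{Temperature compensates for a lack of examples.}}\label{prop:vote}
The coefficients of $h$ are bounded by $C_*(1+2t)$. With $\Lambda(M)=\sqrt{M/n}+M/n$,
\[
\sum_k|\langle Z,B_k\rangle|-\E\langle Z,h\rangle\lesssim\frac{b\,\Lambda(M)}{t},
\qquad
\E\|h\|^2\lesssim1+\frac{t^2n}{K}.
\]
\end{proposition}

\subsection{Competing with all scales}

Suppose for now that we have two labeled samples of size $n\geq2$ and $N\geq n$ unlabeled inputs. Fix a target regret $\delta$ such that
\begin{equation}\label{eq:delta}
\max\Big\{n^{-\frac2{p+2}},\ n^{-\frac1{p-1}},\ (nN)^{-\frac1{2p-1}},\ \mathbf{1}_{\{p=4\}}\,n^{-\frac13}(\log n)^{\frac43}\Big\}\leq\delta\leq n^{-\frac1p}.
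\end{equation}
Let $j_0$ be the largest index with $\eps_j\sqrt{M_j/n}\leq\delta$, and let $J$ be the smallest index with $\eps_j<\delta$. The predictor is built in two steps.
\begin{enumerate}
\item On the first sample, let $\hat g$ minimize the empirical risk over $\G=Q_{j_0}\F$. Define the residual $Z=Y/2-A'(\hat g(X))$, which is bounded by a constant $b$.
\item On the remaining data, for each $j_0<j\leq J$, compute the vote $h_j$ for this residual, with the cells $(B_{j,k})_k$ and the temperature $t_j$ given in~\eqref{eq:schedule}. Output
\[
\hat f=\hat g+C_1\sum_{j_0<j\leq J}\eps_jh_j.
\]
\end{enumerate}

\begin{proposition}{\normalfont\textbf{Regret of the multiscale vote.}}\label{prop:upper}
Under~\eqref{eq:delta}, the predictor satisfies $\|\hat f\|_{C^s}\leq C_0\,\delta^{-p}/n$ for a constant $C_0$. For every $P$,
\[
\E R(\hat f)-\min_{f\in\F}R(f)\lesssim\delta.
\]
\end{proposition}

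Randomization is only a convenience. By convexity, averaging $\hat f$ over the random cells and signs preserves both conclusions.

\subsection{Understanding where the exponents come from}

The following computation is a guide to the proof. Consider a scale with $M>n$ cells, at which the benchmark has amplitude $\eps=M^{-1/p}$ and gains at most about $\eps$. The sample visits a fraction $n/M$ of the cells. At temperature $1$ the vote collects only that fraction of the gain. It falls behind as soon as $M$ exceeds $n$, which gives the rate $n^{-1/p}$.

At temperature $t\approx M/n$, the visited cells earn enough to make up for the others. The price is the curvature of the loss, of order $\eps^2t^2n/K$. It stays below the gain $\eps$ as long as $\eps M^2\leq nK$. Since $K=\min\{M,N\}$, this means
\[
\eps\geq n^{-1/(p-1)}\qquad\text{and}\qquad\eps\geq(nN)^{-1/(2p-1)}.
\]
The constraint $t\leq\tau$ reads $\eps\geq(n\tau)^{-1/p}$. These are the last three terms of~\eqref{eq:main}. The first term is the cost of the coarse fit.

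\section{No learner does better}\label{sec:lower}

\subsection{Three limits that hold when the marginal is known}

\begin{proposition}{\normalfont\textbf{Lower bound with a known marginal.}}\label{prop:known}
For all $n\geq2$ and $1\leq\tau\leq\infty$,
\[
V(n,\infty,\tau)\gtrsim n^{-\frac2{p+2}}+n^{-\frac1{p-1}}+(n\tau)^{-\frac1p}.
\]
\end{proposition}

The first term is the classical one, and the second has the exponent found in~\cite{rst}. For the third, we place alternating labels on small clusters of points. A function of $\tau\F$ can gain on such a cluster at most a constant times $\tau$ times what the benchmark gains.

\subsection{Decoys make an unknown marginal harder}

The rate $n^{-1/(p-1)}$ corresponds to a learner that fully trusts a label when the same input appears again. This is unsafe when the marginal is unknown. Suppose that about half of the mass is spread over $M\gg N$ rare points with deterministic labels, and the rest over about $N$ decoys whose labels are pure noise. A point seen once could be of either kind, and a point that comes back at test time is most likely a decoy. The gain of the learner then drops from $n/M$ to $nN/M^2$.

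\begin{proposition}{\normalfont\textbf{Lower bound with decoys.}}\label{prop:decoy}
If $n$ is large enough and $n\leq N\leq n^{p/(p-1)}$, then
\[
V(n,N,\infty)\gtrsim(nN)^{-1/(2p-1)}.
\]
\end{proposition}

Propositions~\ref{prop:upper}, \ref{prop:known} and~\ref{prop:decoy} together prove Theorem~\ref{thm:main} (see Appendix~\ref{app:consequences}).

\section{The regret depends on more than entropy}\label{sec:consequences}

\subsection{Controlling the regret with temperature and unlabeled data}

\begin{corollary}{\normalfont\textbf{The temperature that is needed.}}\label{cor:temp}
We have $V(n,n,\tau_n)\asymp V(n,n,\infty)$ if and only if $\tau_n\gtrsim\tau_n^*$, where $\tau_n^*=n^{(p-2)/(p+2)}$ for $p\leq3$ and $\tau_n^*=n^{1/(2p-1)}$ for $p\geq3$. For $1\leq\tau\leq\tau_n^*$, we have $V(n,n,\tau)\asymp(n\tau)^{-1/p}$.
\end{corollary}

Thus, up to $\tau_n^*$, \textbf{multiplying the allowed Lipschitz constant by $\tau$ improves the regret as much as multiplying the sample size by $\tau$ would at temperature $1$}. For $s=1$, this constant is the one that enters the robustness certificate $|\hat f(x)|/\tau$.

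\begin{corollary}{\normalfont\textbf{The value of unlabeled data.}}\label{cor:unlabeled}
If $p\leq3$, then $V(n,N,\infty)\asymp n^{-2/(p+2)}$ for all $N$. If $p>3$, then $V(n,\infty,\infty)$ is smaller than $V(n,n,\infty)$ by a power of $n$.
\end{corollary}

Misspecification therefore leaves the rate unchanged exactly when $d\leq3s$. With a known marginal, this range extends to $d<4s$. No assumption linking the labels to the marginal is involved.

\subsection{Another class of the same entropy order is harder}

Our predictor relies on the fact that a few examples already give a small advantage over random guessing. Parity functions are a standard example of a class without this property.

\begin{proposition}{\normalfont\textbf{The entropy bound is sharp for some class.}}\label{prop:parity}
There is a class $\F'$ of functions bounded by $1$, with $\eps$-entropy $O(\eps^{-p})$ in the supremum norm, whose minimax regret is $\gtrsim n^{-1/p}$ for all large $n$. This holds even if the marginal is known and the output is unconstrained.
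\end{proposition}

For the square loss, the gap left in~\cite{rst} thus closes at its upper end for the worst class of entropy $\eps^{-p}$. For H\"older balls with $p\geq3$, the answer lies strictly inside it.

\section{Related work}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & H\"older ball, $p=d/s>2$ & Lipschitz, $d\geq5$\\
\midrule
Output in $\F$ (see also~\cite{lrs}) & $n^{-1/p}$ & $n^{-1/d}$\\
Any output, earlier upper bound~\cite{rst} & $n^{-1/p}$ & $n^{-1/d}$\\
\textbf{Any output, exact} & $n^{-2/(p+2)}+n^{-2/(2p-1)}$ & $n^{-2/(2d-1)}$\\
\textbf{Any output, known marginal, exact} ($p\neq4$) & $n^{-2/(p+2)}+n^{-1/(p-1)}$ & $n^{-1/(d-1)}$\\
Well-specified model~\cite{stone} & $n^{-2/(p+2)}$ & $n^{-2/(d+2)}$\\
\bottomrule
\end{tabular}
\caption{Rates of regret. The rows in bold follow from Theorem~\ref{thm:main}.}
\label{tab:summary}
\end{table}

\textbf{Minimax regret.} The closest work is~\cite{rst}. Liang, Rakhlin and Sridharan~\cite{lrs} recover the rate $n^{-1/p}$ through offset Rademacher complexity, and give lower bounds for learners whose output lies in a prescribed class. For adversarial sequences the average regret $n^{-1/p}$ is optimal~\cite{rs}. Theorem~\ref{thm:main} therefore separates online and batch learning of H\"older balls by a power of $n$.

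\textbf{Least squares over large classes} can be suboptimal even in a well-specified model~\cite{bm,kggs}, and this was recently shown for Lipschitz regression~\cite{bias}. It is optimal for some other large classes~\cite{han}. These results concern a given estimator, in settings where the minimax rate is known.

\textbf{Improper learning} is known to help for logistic and linear regression~\cite{foster,vz}. Whether unlabeled data can improve learning rates is discussed in~\cite{gopfert}.

\textbf{Borrowed techniques.} The use of the temperature, and of the linear regime of the loss, comes from~\cite{bethune}. Combining a coarse fit with linearized corrections at finer scales is the design of the chaining forecaster of Gaillard and Gerchinovitz~\cite{gg}. Fitting the residual is one step of gradient boosting~\cite{friedman}, and dividing a weak learner by its advantage is a familiar device in boosting~\cite{hs}. Coincidence counting and Poissonization are standard in the study of sparsely sampled distributions~\cite{paninski}. The coarse fit is analyzed by localization~\cite{bbm}.

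\section{Conclusions}

We determined the minimax regret of H\"older balls for all $d>2s$, with no logarithmic gap (Table~\ref{tab:summary}). The rate $n^{-s/d}$ is the price of keeping the predictor as smooth as its benchmark. A steeper predictor does polynomially better, and Corollary~\ref{cor:temp} says how steep it must be.

\section{Perspectives}

One case of~\eqref{eq:main} is settled only up to a logarithm. It occurs for $p=4$, when $N$ and $\tau$ are so large that the last two terms fall below $n^{-1/3}(\log n)^{4/3}$. Our predictor also uses the value of $s$, and we have not studied adaptation to it. Finally, it uses one temperature per scale. We do not know whether a single Lipschitz network, trained by gradient descent at one temperature, can reach the same rates.

\appendix

\section{Proofs of Section~\ref{sec:upper}}

\subsection{The multiscale decomposition}

\begin{proof}[Proof of Property~\ref{prop:splines}]
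Let $(B_{j,k})_k$ be the tensor-product B-splines of degree $r+2$ in each variable, on the grid of mesh $2^{-j}$, that do not vanish identically on the cube. We use the following classical facts~\cite[Chapter~5]{dl},~\cite{dp}.
\begin{itemize}
\item The $B_{j,k}$ are nonnegative and sum to $1$. Their supports have diameter $\lesssim2^{-j}$ and bounded overlap. Their derivatives of order $l\leq r+1$ are $O(2^{jl})$.
\item Their spans are nested in $j$, and $\max_k|c_k|\lesssim\|\sum_kc_kB_{j,k}\|_\infty$.
\item There is a linear quasi-interpolant $Q_j$ that reproduces polynomials of degree at most $r$. The $k$-th coefficient of $Q_jf$ is bounded by a constant times the supremum of $|f|$ on the support of $B_{j,k}$ in the cube.
\end{itemize}
Item (a) follows from the derivative bounds, using order $r+1$ at distances below $2^{-j}$ and order $r$ at larger distances.

For (b), fix $x$ and subtract from $f$ its Taylor polynomial of degree $r$ at $x$. The remainder is $O(\eps_j)$ within distance $O(2^{-j})$ of $x$. Hence
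\[
\|\partial^\beta(Q_jf-f)\|_\infty\lesssim2^{j(|\beta|-s)}\quad(|\beta|\leq r),
\qquad
\|\partial^\beta Q_jf\|_\infty\lesssim2^{j(1-\alpha)}\quad(|\beta|=r+1).
\]
The first estimate gives the approximation bound, bounds the derivatives of order at most $r$, and controls the H\"older quotient at distances above $2^{-j}$. The second controls it at smaller distances. Finally, $D_jf$ is a spline of level $j$ with supremum norm $O(\eps_j)$, which gives (c).
\end{proof}

\subsection{A single scale}

\begin{lemma}[Advantage of a majority]\label{lem:majority}
Let $m\sim\mathrm{Bin}(n,q)$, and let $S$ be the sign of a sum of $m$ independent signs of mean $a$. Put $\lambda=nq$ and $\nu=\min\{\lambda,\sqrt\lambda\}$. There is an absolute constant $C_*$ such that
\[
C_*\,a\,\E S\geq\min\{|a|,\nu a^2\}.
\]
\end{lemma}

\begin{proof}
By symmetry, assume $a\geq0$. Let $\varphi_m(a)=\E[S\mid m]$, so that $\varphi_m(0)=0$. For $m=2l+1$, differentiating the binomial tail gives
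\[
\varphi_m'(a)=m\binom{2l}{l}4^{-l}(1-a^2)^l.
\]
This is nonnegative, and at least $c\sqrt m$ for $a\leq m^{-1/2}$. Moreover $\varphi_{2l+2}=\varphi_{2l+1}$. Indeed, deleting one of $2l+2$ signs at random preserves a strict majority and breaks a tie fairly. Hence $\varphi_m(a)\geq c\min\{1,a\sqrt m\}$ for all $m\geq0$.

If $\lambda\leq1$, then $\Prob(m\geq1)\geq1-e^{-\lambda}\geq\lambda/2$, so $\E S\geq ca\lambda/2$. If $\lambda>1$, the Paley--Zygmund inequality gives $\Prob(m\geq\lambda/2)\geq1/8$, so $\E S\geq c'\min\{1,a\sqrt\lambda\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vote}]
The bound on the coefficients follows from $K\geq n$. Let $q_k=\E B_k(X)$, and ignore the cells with $q_k=0$. A sign sent to cell $k$ has mean $a_k=\langle Z,B_k\rangle/(bq_k)$. Put $\lambda_k=nq_k$, $\nu_k=\min\{\lambda_k,\sqrt{\lambda_k}\}$ and $w_k=\E W_k$. By Jensen's inequality,
\begin{equation}\label{eq:weights}
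w_k\geq1+\frac{tn}{K}+\frac{t}{1+Kq_k}.
\end{equation}

\textbf{Correlation.} The variables $W_k$ and $S_k$ are independent. By Lemma~\ref{lem:majority},
\[
\sum_k|\langle Z,B_k\rangle|-\E\langle Z,h\rangle
\leq b\sum_kq_k\big(|a_k|-w_k\min\{|a_k|,\nu_ka_k^2\}\big)
\leq\frac b4\sum_k\frac{q_k}{w_k\nu_k}.
\]
For the last step, the bracket is nonpositive when the minimum is $|a_k|$, because $w_k\geq1$. Otherwise we use $x-w\nu x^2\leq1/(4w\nu)$.

If $M\leq n$, then $K=n$ and $w_k\geq t$. By Cauchy--Schwarz, the last sum is at most
\[
\frac1t\sum_k\Big(\frac1n+\sqrt{\frac{q_k}{n}}\Big)\leq\frac{\Lambda(M)}t.
\]
If $M>n$, then $K\leq M$. The cells with $\lambda_k\leq1$ have $q_k/\nu_k=1/n$. By~\eqref{eq:weights} they contribute at most $\sum_k(1+Kq_k)/(tn)\leq2M/(tn)$. The other cells have $\nu_k\geq1$ and $w_k\geq tn/K$, so they contribute at most $K/(tn)\leq M/(tn)$.

\textbf{Second moment.} Since the $B_k$ form a partition of unity, $h^2\leq C_*^2\sum_kW_k^2S_k^2B_k$. We have $\E S_k^2\leq\min\{1,nq_k\}$. Since $U_k\sim\mathrm{Bin}(K,q_k)$, we also have $\E(1+U_k)^{-2}\leq\E(1+U_k)^{-1}\leq1/(Kq_k)$. Therefore
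\[
\E\|h\|^2\lesssim\sum_kq_k\Big(1+\frac{t^2n^2}{K^2}+t^2\,\frac{nq_k}{Kq_k}\Big)\lesssim1+\frac{t^2n}{K}.\qedhere
\]
\end{proof}

\subsection{The coarse fit}

Assume~\eqref{eq:delta} and put $T=\delta^{-p}/n\geq1$. Since $p>2$, the sequence $\eps_j\sqrt{M_j/n}=M_j^{1/2-1/p}n^{-1/2}$ increases geometrically. It starts at $n^{-1/2}\leq\delta$, so $j_0$ is well defined, and
\[
M_{j_0}\asymp(\delta\sqrt n)^{2p/(p-2)}=nT^{-2/(p-2)},\qquad M_J\asymp nT,\qquad M_{j_0}\leq n<M_J.
\]
The condition $\delta\geq n^{-2/(p+2)}$ gives $M_{j_0}\gtrsim n^{p/(p+2)}$ and $T\leq n$. Consequently
\begin{equation}\label{eq:levels}
\eps_{j_0}^2\lesssim\delta,\qquad1\leq J-j_0\lesssim1+\log T\lesssim\min\{T,\log n\}.
\end{equation}

The set $\G=Q_{j_0}\F$ is convex and compact. The functions of $\F\cup\G$ take values in a fixed interval. On this interval the loss is Lipschitz in $u$, and $A''\geq\kappa$ for a constant $\kappa>0$. Let $g^*$ minimize $R$ over $\G$, and put $\mathcal{E}(g)=R(g)-R(g^*)$. First-order optimality gives
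\begin{equation}\label{eq:curvature}
\mathcal{E}(g)\geq\tfrac\kappa2\|g-g^*\|^2\qquad(g\in\G).
\end{equation}

\begin{lemma}[Excess risk of the coarse fit]\label{lem:erm}
We have $\E\,\mathcal{E}(\hat g)\lesssim\delta$.
\end{lemma}

\begin{proof}
Let $\mathcal{E}_n$ be the empirical version of $\mathcal{E}$. For $x>0$, let
\[
\Delta_x=\sup\{\mathcal{E}(g)-\mathcal{E}_n(g):g\in\G,\ \mathcal{E}(g)\leq x\}.
\]
If $\mathcal{E}(\hat g)>x$, some $g$ on the segment $[g^*,\hat g]$ has $\mathcal{E}(g)=x$. By convexity $\mathcal{E}_n(g)\leq0$, so $\Delta_x\geq x$.

By symmetrization and contraction, $\E\Delta_x$ is at most a constant times the Rademacher average of $\{g-g^*:\mathcal{E}(g)\leq x\}$. Recall that a set of functions of norm at most $\rho$, in a linear space of dimension $m$, has Rademacher average at most $\rho\sqrt{m/n}$. Let $i\leq j_0$ be the largest index with $M_i\leq n\delta$; it exists because $n\delta\geq1$. For some $\phi\in2\F$,
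\[
g-g^*=Q_{j_0}\phi=Q_i\phi+\sum_{i<j\leq j_0}D_j\phi.
\]
Here $\|D_j\phi\|\lesssim\eps_j$, and $\|Q_i\phi\|\lesssim\sqrt x+\eps_i$ by~\eqref{eq:curvature}. It follows that
\[
\E\Delta_x\lesssim\sqrt{xM_i/n}+\sum_{j\leq j_0}\eps_j\sqrt{M_j/n}\lesssim\sqrt{x\delta}+\delta.
\]
The loss differences in $\Delta_x$ are uniformly bounded and have variance $\lesssim x$. Talagrand's inequality, in the form of~\cite[Appendix~A]{bbm}, then states that
\[
\Delta_x\leq2\E\Delta_x+C\big(\sqrt{xy/n}+y/n\big)
\]
with probability at least $1-e^{-y}$, for every $y>0$. Take $y=cnx$ with $c$ small. For $x\geq C'\delta$ this gives $\Prob(\mathcal{E}(\hat g)>x)\leq e^{-cnx}$. Integrating, $\E\,\mathcal{E}(\hat g)\lesssim\delta+1/n\lesssim\delta$.
\end{proof}

\subsection{All scales}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $f\in\F$ and write $v=\hat f-\hat g$.

\textbf{Step 1: linearization.} Expand $R(\hat f)$ and $R(f)$ around $\hat g$, using $A''\leq1/2$ for the first and $A''\geq\kappa$ for the second:
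\begin{equation}\label{eq:linear}
R(\hat f)-R(f)\leq\langle Z,f-\hat g-v\rangle+\tfrac14\|v\|^2-\tfrac\kappa2\|f-\hat g\|^2.
\end{equation}
Put $g=Q_{j_0}f\in\G$. With all sums taken over $j_0<j\leq J$,
\[
f-\hat g-v=(g-\hat g)+\sum_j(D_jf-C_1\eps_jh_j)+(f-Q_Jf).
\]
The last term contributes $O(\eps_J)=O(\delta)$ to~\eqref{eq:linear}.

For the first term, let $Z^*=Y/2-A'(g^*(X))$. Optimality of $g^*$ gives $\langle Z^*,g-g^*\rangle\leq0$, and convexity gives $\langle Z^*,g^*-\hat g\rangle\leq\mathcal{E}(\hat g)$. Also $|Z-Z^*|\leq|\hat g(X)-g^*(X)|/2$. Using~\eqref{eq:curvature},
\begin{align*}
\langle Z,g-\hat g\rangle
&\leq\mathcal{E}(\hat g)+\tfrac12\|\hat g-g^*\|\big(\|f-\hat g\|+C\eps_{j_0}\big)\\
&\leq C'\big(\mathcal{E}(\hat g)+\eps_{j_0}^2\big)+\tfrac\kappa2\|f-\hat g\|^2.
\end{align*}
The last square cancels in~\eqref{eq:linear}. The rest has expectation $O(\delta)$, by Lemma~\ref{lem:erm} and~\eqref{eq:levels}.

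For the middle terms, condition on $\hat g$. Property~\ref{prop:splines}(c) gives $\langle Z,D_jf\rangle\leq C_1\eps_j\sum_k|\langle Z,B_{j,k}\rangle|$, so Proposition~\ref{prop:vote} applies at each level. We bound $(\E\|v\|^2)^{1/2}$ by Minkowski's inequality, which needs no independence between levels. If $K_j$ is the value of $K$ at level $j$, we obtain
\begin{equation}\label{eq:budget}
\E R(\hat f)-R(f)\lesssim\delta+\sum_j\frac{\eps_j\Lambda(M_j)}{t_j}+\Big(\sum_j\eps_jt_j\sqrt{n/K_j}\Big)^2.
\end{equation}
The term $(\sum_j\eps_j)^2\lesssim\eps_{j_0}^2$ has been absorbed in $\delta$.

\textbf{Step 2: the temperatures.} For a constant $\gamma\in(0,1)$, set
\begin{equation}\label{eq:schedule}
\pi_j=\gamma^{j-j_0}+\gamma^{J-j}+\frac1{J-j_0},\qquad t_j=\frac{\eps_j\Lambda(M_j)}{\delta\,\pi_j}.
\end{equation}
Since $\sum_j\pi_j\lesssim1$, the first sum in~\eqref{eq:budget} is $O(\delta)$. We choose $\gamma$ so that $\gamma2^{d|\xi|}>1$ for every nonzero $\xi$ among $\frac12-\frac1p$, $1-\frac1p$, $\frac12-\frac2p$ and $1-\frac2p$. Summing geometric series gives, for these four exponents,
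\begin{equation}\label{eq:geometric}
\sum_j\frac{M_j^\xi}{\pi_j}\lesssim
\begin{cases}
M_J^\xi&\text{if }\xi>0,\\
M_{j_0}^\xi&\text{if }\xi<0,\\
(J-j_0)^2&\text{if }\xi=0.
\end{cases}
\end{equation}

\textbf{Step 3: the quadratic term.} Considering the cases $M_j\leq n$ and $M_j>n$ shows that
\[
\Lambda(M_j)\sqrt{n/K_j}\lesssim\sqrt{M_j/n}+M_j/\sqrt{nN}.
\]
The second sum in~\eqref{eq:budget} is therefore $\lesssim(\Sigma_1+\Sigma_2)/\delta$, where
\[
\Sigma_1=n^{-1/2}\sum_j\frac{M_j^{1/2-2/p}}{\pi_j},\qquad
\Sigma_2=(nN)^{-1/2}\sum_j\frac{M_j^{1-2/p}}{\pi_j}.
\]
It suffices to show that both are $O(\delta^{3/2})$. We use~\eqref{eq:delta}, \eqref{eq:levels}, \eqref{eq:geometric} and $M_J\asymp\delta^{-p}$.
\begin{itemize}
\item We have $\Sigma_2\lesssim(nN)^{-1/2}\delta^{2-p}\leq\delta^{3/2}$, because $\delta^{2p-1}\geq1/(nN)$.
\item If $p>4$, then $\Sigma_1\lesssim n^{-1/2}\delta^{2-p/2}\leq\delta^{3/2}$, because $\delta^{p-1}\geq1/n$.
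\item If $p<4$, then $\Sigma_1\lesssim\eps_{j_0}\cdot\eps_{j_0}\sqrt{M_{j_0}/n}\lesssim\delta^{1/2}\cdot\delta$.
\item If $p=4$, then $\Sigma_1\lesssim n^{-1/2}(\log n)^2\leq\delta^{3/2}$.
\end{itemize}
This proves the regret bound.

\textbf{Step 4: the norm.} By Property~\ref{prop:splines}(a,b), \eqref{eq:levels} and~\eqref{eq:geometric},
\[
\|\hat f\|_{C^s}\lesssim1+\sum_j(1+t_j)\lesssim1+(J-j_0)+\frac{\eps_J\Lambda(M_J)}{\delta}\lesssim T.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

For an integer $M\geq1$, choose points $z_1,\dots,z_M$ and a step $\ell\asymp M^{-1/d}$ such that the points
\[
z_{k,i}=z_k+i\ell e_1,\qquad1\leq k\leq M,\quad0\leq i\leq r+1,
\]
lie in the cube and are at mutual distance at least $\ell$. Put $\eps=c_0M^{-1/p}$, with $c_0\leq1/8$ a small constant. By placing smooth bumps with disjoint supports at these points, one sees that any values in $[-\eps,\eps]$ there are attained by some $f\in\F$.

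All the distributions below have labels in $\{-1,1\}$. The symbols $\sigma_1,\dots,\sigma_M$ denote independent fair signs. We bound the worst-case regret from below by an average over a random $P$.

\subsection{Known marginal}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
\textbf{Noisy labels.} Let $X$ be uniform on $\{z_1,\dots,z_M\}$, with $\E[Y\mid X=z_k]=\eps\sigma_k$. By~\eqref{eq:loss}, a function of $\F$ with values $\eps\sigma_k$ has risk at most $-\eps^2/4$.

Suppose that $m$ labels are observed at $z_k$, with sum $S$. The posterior mean of $\sigma_k$ is $\tanh(S\operatorname{artanh}\eps)$. Since $\E[S^2\mid m]\leq m+m^2\eps^2$, its expected square given $m$ is at most
\[
\min\{1,\,4\eps^2(m+m^2\eps^2)\}\leq8m\eps^2.
\]
As $\E m=n/M$, the last inequality of~\eqref{eq:loss} gives $\E R(\hat f)\geq-8\eps^4n/M$ for every learner. For $M=\lceil n^{p/(p+2)}\rceil$ we have $n\eps^2/M\leq c_0^2\leq1/64$. The average regret is then at least $\eps^2/8\gtrsim n^{-2/(p+2)}$.

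\textbf{Alternating labels.} Give the point $z_{k,i}$ the mass $\binom{r+1}{i}2^{-r-1}/M$ and the deterministic label $(-1)^i\sigma_k$. A function of $\F$ equal to $\eps$ times the labels has risk at most $\eps^2/4-\eps/2\leq-\eps/4$.

For any function $g$, let $R_k(g)$ be its risk conditionally on the $k$-th cluster. Since $A\geq0$,
\[
R_k(g)\geq-\sigma_kL_k(g),\qquad L_k(g)=2^{-r-2}\sum_{i=0}^{r+1}(-1)^i\binom{r+1}{i}g(z_{k,i}).
\]
The sum is a finite difference of order $r+1$ and step $\ell$, so $|L_k(g)|\leq\tau\ell^s$ for $g\in\tau\F$. Also $R_k(g)\geq-1$ by~\eqref{eq:loss}.

On the event that cluster $k$ receives no labeled example, $\hat f$ is independent of $\sigma_k$, and $R_k(\hat f)$ has nonnegative conditional mean. The complementary event has probability at most $n/M$. The average regret is thus at least
\[
\frac\eps4-\frac nM\min\{1,\tau\ell^s\}.
\]
Recall that $\ell^s\asymp\eps$. For a large constant $C$, this bound is at least $\eps/8$ when $M=\lceil Cn^{p/(p-1)}\rceil$, and also when $M=\lceil Cn\tau\rceil$ with $\tau<\infty$. These two choices give the two remaining terms.

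In both constructions the marginal does not depend on the signs, so knowing it does not help the learner.
\end{proof}

\subsection{Unknown marginal}

\begin{proof}[Proof of Proposition~\ref{prop:decoy}]
\textbf{Step 1: the prior.} Let $M\geq2N$. Independently for each $k$, declare $z_k$ a \emph{decoy} with probability $N/M$, and \emph{informative} otherwise. Assign it a weight and a conditional mean by
\[
(w_k,\eta_k)=
\begin{cases}
(1/N,\ 0)&\text{for a decoy},\\
(1/M,\ \sigma_k)&\text{for an informative point}.
\end{cases}
\]
The total weight $W=\sum_kw_k$ satisfies $W\geq1$ and $\E W\leq2$. Let $P$ give mass $w_k/W$ to $z_k$, with $\E[Y\mid X=z_k]=\eta_k$.

Take $f\in\F$ with $f(z_k)=\eps\eta_k$. Each informative point contributes at most $-\eps/(4M)$ to $WR(f)$, and each decoy contributes $0$. Therefore
\begin{equation}\label{eq:benchmark}
\E\big[W\min_\F R\big]\leq-\eps/8.
\end{equation}

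\textbf{Step 2: Poissonization.} Fix a learner $\hat f$. Given $P$ and $W$, draw $\mathrm{Poi}(2nW)$ labeled examples and, independently, $\mathrm{Poi}(2NW)$ unlabeled inputs. If there are at least $n$ of the former and $N$ of the latter, let $\tilde f$ be the output of $\hat f$ on the first $n$ and the first $N-n$ of them. Otherwise let $\tilde f=0$.

Since $W\geq1$, the second case has conditional probability at most $2e^{-n/4}$. It depends only on the two sample sizes. As $R\geq-1$ and $R(0)=0$,
\begin{equation}\label{eq:poisson}
\E[WR(\hat f)]\geq\E[WR(\tilde f)]-4e^{-n/4}.
\end{equation}

Let $\Gamma_k$ be the triple of counts of positive labels, negative labels and unlabeled inputs at $z_k$. The triples $(w_k,\eta_k,\Gamma_k)$ are independent and identically distributed over $k$. Given the counts, the order of the observations carries no information. So the posterior law of $(w_k,\eta_k)$ depends only on $\Gamma_k$. Now
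\[
WR(\tilde f)=\sum_kw_k\big(A(\tilde f(z_k))-\eta_k\tilde f(z_k)/2\big).
\]
Condition on the data, and apply~\eqref{eq:loss} with $\mu=\E[w_k\eta_k\mid\Gamma_k]/\E[w_k\mid\Gamma_k]$. This gives
\begin{equation}\label{eq:bayes}
\E[WR(\tilde f)]\geq-M\sum_\omega\frac{\big(\E[w_1\eta_1\mathbf{1}_{\{\Gamma_1=\omega\}}]\big)^2}{\E[w_1\mathbf{1}_{\{\Gamma_1=\omega\}}]},
\end{equation}
where $\omega$ ranges over triples of nonnegative integers.

\textbf{Step 3: the effect of the decoys.} Only informative points contribute to the numerator. It vanishes if both labels occur in $\omega$, and by symmetry it vanishes if neither does. Consider $\omega=(i,0,l)$ with $i\geq1$; the case $(0,i,l)$ is symmetric. Dropping factors that are at most $1$,
\[
0\leq\E[w_1\eta_1\mathbf{1}_{\{\Gamma_1=\omega\}}]\leq\frac1{2M}\,\frac{(2n/M)^i\,(2N/M)^l}{i!\,l!}.
\]
At a decoy, the three counts are independent Poisson variables of means $n/N$, $n/N$ and $2$. Keeping only the decoys in the denominator, and using $n\leq N$,
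\[
\E[w_1\mathbf{1}_{\{\Gamma_1=\omega\}}]\geq\frac NM\cdot\frac1N\cdot e^{-4}\,\frac{(n/N)^i\,2^l}{i!\,l!}.
\]
Since $n\leq N\leq M/2$, the right side of~\eqref{eq:bayes} is at least
\[
-\frac{e^4}2\sum_{i\geq1}\frac{(4nN/M^2)^i}{i!}\sum_{l\geq0}\frac{(2N^2/M^2)^l}{l!}\geq-\frac{CnN}{M^2}.
\]

\textbf{Step 4: conclusion.} Together with~\eqref{eq:benchmark} and~\eqref{eq:poisson}, this yields
\[
\E\Big[W\big(R(\hat f)-\min_\F R\big)\Big]\geq\frac\eps8-\frac{CnN}{M^2}-4e^{-n/4}.
\]
Take $M=\lceil C'(nN)^{p/(2p-1)}\rceil$, with $C'\geq2$ large enough that $CnN/M^2\leq\eps/32$. The assumption $N\leq n^{p/(p-1)}$ ensures that $M\geq2N$ and that $\eps\gtrsim n^{-1/(p-1)}$. For large $n$ we thus have $4e^{-n/4}\leq\eps/32$ as well. Since $\E W\leq2$, the regret under some $P$ is at least $\eps/32\gtrsim(nN)^{-1/(2p-1)}$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and of Section~\ref{sec:consequences}}\label{app:consequences}

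\begin{proof}[Proof of Theorem~\ref{thm:main}]
For bounded $n$, both sides of~\eqref{eq:main} have order $1$: the predictor $0$ has regret at most $1$, and Proposition~\ref{prop:known} gives the lower bound. Assume from now on that $n$ is large.

\textbf{Lower bound.} The quantity $V$ is nonincreasing in $N$ and in $\tau$. Proposition~\ref{prop:known} gives the first, second and fourth terms. Proposition~\ref{prop:decoy} gives the third when $N\leq n^{p/(p-1)}$. For larger $N$, the third term is smaller than the second.

\textbf{Upper bound.} Split the data into two labeled samples of size $n'=\lfloor n/3\rfloor$ and a set of $N'=\lfloor N/3\rfloor$ other inputs. If $P_X$ is known, the learner simulates as many inputs as it needs. Let $\delta$ be the larger of $(C_0/(n'\tau))^{1/p}$ and the left side of~\eqref{eq:delta} for $(n',N')$. It has the order of the claimed upper bound.

If $\delta\leq(n')^{-1/p}$, Proposition~\ref{prop:upper} gives regret $O(\delta)$, with $\|\hat f\|_{C^s}\leq C_0\delta^{-p}/n'\leq\tau$.

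Otherwise, minimize the empirical risk over $\F$. The regret is at most a constant times the Rademacher average of $\F$. Let $i$ be the largest index with $M_i\leq n$, and write $f=Q_0f+\sum_{1\leq j\leq i}D_jf+(f-Q_if)$. As in Lemma~\ref{lem:erm}, this average is
\[
\lesssim\sum_{j\leq i}\eps_j\sqrt{M_j/n}+\eps_i\lesssim n^{-1/p}\leq\delta.
\]

\textbf{The case $N=n$, $\tau=\infty$.} The third term is $n^{-2/(2p-1)}$. It always dominates the second, and it dominates the first exactly when $p\geq3$. For $p=4$ it equals $n^{-2/7}$, which also dominates $n^{-1/3}(\log n)^{4/3}$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:temp} and~\ref{cor:unlabeled}]
By Theorem~\ref{thm:main}, $V(n,n,\tau)\asymp V(n,n,\infty)+(n\tau)^{-1/p}$ for every $p>2$. The two terms have the same order at $\tau=\tau_n^*$, which proves the first corollary.

If $p\leq3$, the first term of~\eqref{eq:main} dominates the second and the third for all $N\geq n$. If $p>3$, then $\frac2{2p-1}<\min\{\frac2{p+2},\frac1{p-1}\}$. This proves the second corollary.
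\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
Take as domain the disjoint union of the vector spaces $\mathbb{F}_2^m$, $m\geq1$. Let $\F'$ consist of $0$ and of the functions $f_{m,a}$, for $a\in\mathbb{F}_2^m$, defined by $f_{m,a}(x)=m^{-1/p}(-1)^{a\cdot x}$ on $\mathbb{F}_2^m$ and $f_{m,a}=0$ elsewhere. The function $0$ and the $f_{m,a}$ with $m<\eps^{-p}$ form an $\eps$-cover in the supremum norm, of size at most $2^{\eps^{-p}+1}$.

Let $m=2n$, let $X$ be uniform on $\mathbb{F}_2^m$, and let $Y=(-1)^{a\cdot X}$ for a uniformly random $a$. Then $R(f_{m,a})\leq-m^{-1/p}/4$. A test input lies in the span of the $n$ labeled inputs with probability at most $2^{n-m}=2^{-n}$. Outside this span, its label is a fair sign given the data. By~\eqref{eq:loss}, every learner satisfies $\E R(\hat f)\geq-2^{-n}$. The average regret is therefore at least $(2n)^{-1/p}/4-2^{-n}$.
\end{proof}

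\end{document}
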